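# Which Trust Regions Prevent Collapse in LLM Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) for large language models (LLMs) samples with one engine and differentiates with another, and runs often collapse when the two disagree. Masks, truncated weights and centered scores help in experiments, but one-step improvement bounds cannot tell which of them prevent collapse. We answer this question for engines that are exchangeable noisy evaluations of one network. An update rule protects the inference engine's reward on every network **if and only if** its mean update is the gradient of a potential lying below that reward. A rule with no potential can be driven from reward $1-\varepsilon$ to $\varepsilon$. This is the case for PPO, DPPO, truncated importance sampling and score centering.

When the engines' errors can be swapped token by token, we determine the form of the potential of every safe rule that reads only sampled-token probabilities. This yields **Swap-Symmetric Policy Optimization (SwapPO)**, which bounds both reward loss and mismatch over an entire run, for every network and horizon. If errors instead persist along the response, such a guarantee requires exponentially large weights.

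## 1 Introduction

RL post-training runs two programs on the same weights. An inference engine generates responses, a trainer computes gradients, and their token probabilities differ. Qi et al. (2026) proposed Divergence Proximal Policy Optimization (DPPO), whose Binary-TV variant masks updates according to the absolute difference between these probabilities. Their experiments show that unmasked training can collapse at very small learning rates, with the mismatch growing along the way. A mask helped only when anchored to the rollout probabilities, and truncating the importance weights made matters worse.

Trust region bounds do not decide which remedies prevent collapse. They control one update and take the mismatch as given, whereas collapse unfolds over a run in which the updates change the mismatch. Moreover, the reward that matters belongs to the inference engine, which supplies no gradient. Liang et al. (2026) put forward improvement of the inference policy as the proper goal, and note that their own method has no formal guarantee of it.

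Our starting point is a symmetry. If the two engines make errors of the same kind, each sample has an equally likely counterpart in which their errors are exchanged. The trainer's gradient in that counterpart stands in for the missing gradient of the inference engine. Suitable weights therefore give the exact gradient of an objective that involves both engines.

We make three contributions. **Characterization:** we give a necessary and sufficient condition for a rule to be safe on every network, allowing group baselines, full logits and sequence-level masks (Theorem 3.1). We also identify the potentials of safe sampled-token rules (Theorem 3.2). **Algorithm:** we show that the standard token-level corrections can collapse, and prove a whole-run guarantee for SwapPO (Theorems 4.1 and 4.2). **Stability and Efficiency Analysis:** we prove counterparts of the findings of Qi et al., and determine the cost of bounded weights and of persistent errors (Sections 5 and 6).

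The paper is theoretical. Its positive results assume the symmetry defined in Section 2.2, and its counterexamples hold despite that symmetry.

## 2 Background

### 2.1 Policy Improvement Bounds

Let $\mu$ be the rollout policy and $\pi$ the trained policy, with responses of length $T$ and rewards in $[0,1]$. Qi et al. show that the token-level surrogate overstates improvement by at most $2T(T-1)\delta^2$ when the total variation (TV) distance is at most $\delta$ at every state. At their setting $T=8000$, $\delta=0.15$, this exceeds $10^6$. Li et al. (2025) and Mao et al. (2026) give refined bounds, which also concern a single pair of policies.

### 2.2 Two Engines

A *task* consists of a horizon $T$, a finite alphabet of at least two tokens at each position, a reward $R(y)\in[0,1]$, and a joint law for two noise sequences $\omega,\omega'\in\Omega^T$, with $\Omega$ finite. A *configuration* $z$ is a table of logits indexed by state, noise value and token. At the state $s_t=(y_1,\dots,y_{t-1})$, the inference engine and the trainer compute
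$$\mu(\cdot|s_t)=\operatorname{softmax}z(s_t,\omega_t,\cdot),\qquad \pi(\cdot|s_t)=\operatorname{softmax}z(s_t,\omega'_t,\cdot).$$
The response is sampled from $\mu$. We write
$$p_t=\mu(y_t|s_t),\qquad q_t=\pi(y_t|s_t),\qquad r_t=q_t/p_t,\qquad J(z)=\mathbb E[R(y)].$$
Thus $J$ is the inference engine's reward, averaged over its noise. A configuration is *matched* if its logits do not depend on the noise value.

We consider two classes of noise.

- **Exchangeable:** $(\omega,\omega')$ and $(\omega',\omega)$ have the same law.
- **Fresh:** the law is unchanged by swapping $\omega_t$ with $\omega'_t$ at any single position $t$.

Fresh noise is exchangeable. Errors drawn independently from a common law for each engine and position are fresh, also in the presence of errors that both engines share. Since $\omega_t$ may record all earlier errors, exchangeable noise also covers errors that each engine carries in its own cache. Neither class limits the size of the errors.

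### 2.3 Update Rules and Networks

A *rule* draws $G$ independent rollouts, each with its own noise, and returns
$$\hat g=\sum_{i,t,a}c_{i,t,a}\,\nabla\log\pi(a|s_{i,t}).\tag{1}$$
The coefficients are locally bounded Borel functions of the tokens, the rewards, and both engines' next-token distributions along the rollouts. Let $f(z)=\mathbb E[\hat g]$, with gradients taken in $z$. We require rules to be *calibrated*: $\langle f(z),v\rangle=\langle\nabla J(z),v\rangle$ for matched $z$ and $v$. In other words, without mismatch the rule is an unbiased policy gradient.

A *network* draws a prompt $x$ from a probability space. It assigns to $x$ one of finitely many tasks and a configuration $z_x(\theta)$, where $\theta\in\mathbb R^d$. This map is measurable in $x$ and $C^1$ in $\theta$. It and its derivative are bounded on compact sets, uniformly in $x$. A network is *linear softmax* if its logits are affine in $\theta$. Its reward and mean update are
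$$\mathcal J(\theta)=\mathbb E_xJ(z_x(\theta)),\qquad g(\theta)=\mathbb E_x\big[Dz_x(\theta)^\top f(z_x(\theta))\big].$$
Stochastic training iterates $\theta_{n+1}=\theta_n+\eta\hat g_n$. A *training curve* is a locally Lipschitz solution of $\dot\theta=g(\theta)$ for almost every time. It models training at a vanishing learning rate.

## 3 Stability Under Training-Inference Mismatch

Fix one of the two noise classes. A rule is **safe** if $\mathcal J(\theta_\tau)\ge\mathcal J(\theta_0)$ along every training curve that starts with all configurations matched, on every network with noise in that class.

The *work* of a rule along a piecewise $C^1$ path $\gamma$ of configurations is
$$W(\gamma)=\int\langle f(\gamma(u)),\dot\gamma(u)\rangle\,du.$$
A *potential* is a function $F$ that equals $J$ on matched configurations and whose increment along every path equals the work. A task has a potential exactly when every closed path does zero work, and the potential is then unique. We say that the rule *circulates* if some task has no potential.

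**Theorem 3.1 (Characterization of Safe Rules).**

1. A rule is safe if and only if every task has a potential $F\le J$. In that case, with $\mathcal F(\theta)=\mathbb E_xF(z_x(\theta))$, every training curve from every starting point satisfies
$$\mathcal J(\theta_\tau)\ \ge\ \mathcal F(\theta_\tau)=\mathcal F(\theta_0)+\int_0^\tau\|g(\theta_u)\|^2du.\tag{2}$$
2. If a rule circulates, then for every $\varepsilon\in(0,1)$ there is a one-parameter network, matched at the start, on which training takes the reward from at least $1-\varepsilon$ to at most $\varepsilon$. On all but an $\varepsilon$ fraction of its prompts, the engines agree throughout.

A closed path with positive work lets a few prompts push the shared parameter indefinitely while gaining no reward. That push can undo everything learned on the other prompts.

To make the criterion explicit, consider *sampled-token rules*,
$$\hat g=\sum_tw_t(R,p,q)\,\nabla\log q_t,\qquad p=(p_1,\dots,p_T),\quad q=(q_1,\dots,q_T).$$
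These need one logged number per token, as the binary variants of DPPO do. Call a function $U(R,p,q)$ *symmetric* if it is unchanged by each single swap $p_t\leftrightarrow q_t$.

**Theorem 3.2 (Policy Gradient for Two Engines).** Let the noise be fresh.

1. If $U$ is symmetric and $C^1$ in $(p,q)$, then the weights
$$w_t=r_tU+(1+r_t)\,q_t\frac{\partial U}{\partial q_t}\tag{3}$$
satisfy $\mathbb E[\hat g]=\nabla\mathbb E[U]$. The gradient on the right passes through both engines and through the sampling distribution.
2. Every safe sampled-token rule has potential $\mathbb E[U]$ for a symmetric $U$ with $U(R,p,p)=R$. If the weights are proportional to $R$, then $U=R\,K(p,q)$ with $K\le1$.

Thus every safe reward-proportional rule optimizes the reward multiplied by a symmetric discount for disagreement. Conversely, every $C^1$ symmetric $K\le1$ with $K(p,p)=1$ defines a safe rule through (3). Both theorems are proved in Appendix A.

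## 4 Methodology

### 4.1 Token-Level Rules

Let $G\ge2$ and $\hat A_i=R_i-\frac1{G-1}\sum_{j\ne i}R_j$, a constant multiple of the group-centered reward. A *token-level rule* has the form
$$\hat g=\frac1G\sum_i\hat A_i\sum_tS^{\pm}(y_{i,t}).$$
Here $\pm$ is the sign of $\hat A_i$, and $S^\pm(a)$ is a linear combination of the trainer's scores at the current state. Its coefficients depend only on $a$ and the two next-token distributions $(\mu,\pi)$. When $\mu=\pi$, it equals $\nabla\log\pi(a)$.

Unmasked importance sampling (PG-IS) takes $S^\pm(a)=\nabla\pi(a)/\mu(a)$. The class also contains PPO clipping, the Binary, Top-K and exact versions of DPPO, truncated importance sampling (TIS), DRPO (Yao et al., 2026), KPop (Sun et al., 2027), and score centering (Marek & Ryabinin, 2026). Following the last paper, we call $d^\pm=\sum_a\mu(a)S^\pm(a)$ the *drift*.

### 4.2 Limitations of Token-Level Rules

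Call a pair $(\mu,\pi)$ *regular* if the rule's coefficients are continuous in $\pi$ there.

**Theorem 4.1 (Collapse of Token-Level Rules).**

1. A token-level rule that differs from PG-IS at some regular pair circulates under fresh noise.
2. Suppose its drift is nonzero at some regular pair. For every $\varepsilon\in(0,1)$, there is a one-parameter linear softmax network with one prompt, fresh noise and logit slopes in $[-1,1]$ on which the following holds. Initially the reward is at least $1-\varepsilon$, and the engines disagree on at most an $\varepsilon$ fraction of responses. With probability $1-O(\eta)$, stochastic training reaches reward at most $\varepsilon$ within $O(1/\eta)$ steps.
3. PG-IS has potential $J$ under fresh noise. Under exchangeable noise it circulates, on loops arbitrarily close to a matched configuration.

The implied constants depend only on the rule and $\varepsilon$. Part 1 covers every rule listed above other than PG-IS. Part 2 covers PPO, DPPO and TIS: with two tokens, each of them can alter the weight of one token and leave the other intact, which gives nonzero drift.

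**Connections to Existing Work.** Marek & Ryabinin (2026) identify drift as a cause of instability and remove it by centering the score. Part 2 confirms that drift suffices for complete collapse. Part 1 shows that removing it does not suffice for safety. DPPO's mask likewise fails in the worst case, although Section 5.2 identifies a property that sets it apart from other masks.

### 4.3 Swap-Symmetric Policy Optimization

Choose a symmetric function $\kappa(p,q)\in[0,1]$ of two probabilities, equal to $1$ when $p=q$. The set $\{\kappa=1\}$ is the trust region. Put
$$\kappa_t=\kappa(p_t,q_t),\qquad K=\prod_t\kappa_t,\qquad h(p,q)=\frac qp\,\frac{\partial}{\partial q}\big[(p+q)\kappa(p,q)\big].$$
For a penalty weight $\lambda\ge0$, the SwapPO update is
$$\hat g=(R+\lambda)\sum_t\Big(\prod_{s\ne t}\kappa_s\Big)h(p_t,q_t)\,\nabla\log q_t.\tag{4}$$
This is (3) with $U=(R+\lambda)K$. It uses one trainer pass and $O(T)$ further scalar operations. We measure mismatch by
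$$\mathcal V(\theta)=\mathbb E[1-K],$$
which is at most the probability that some sampled token leaves the trust region. We use two discounts.

**Binary Discount.** For $\delta>0$, let
$$\kappa=1-\frac{(|p-q|-\delta)_+}{p+q},\qquad h=\begin{cases}0,&q>p+\delta,\\ r,&|p-q|\le\delta,\\ 2r,&q<p-\delta,\end{cases}\tag{5}$$
where $r=q/p$. The first case is DPPO's Binary-TV mask for positive samples. SwapPO also doubles the weight on the opposite side and discounts the rest of the response. The probability that some sampled token has $|p_t-q_t|\ge2\delta$ is at most $2\mathcal V/\delta$.

**Capped Discount.** For $C\ge1$ and $\bar r=\max(r,1/r)$, let
$$\kappa_C=\begin{cases}1,&\bar r\le C,\\[2pt] \dfrac{1+C+C\log(\bar r/C)}{1+\bar r},&\bar r>C,\end{cases}\qquad h=\begin{cases}\min(r,C),&r\ge1/C,\\[2pt] r\big(1+C\log\frac1{Cr}\big),&r<1/C.\end{cases}\tag{6}$$
Here $0\le h\le C$, and $h$ is the TIS weight unless $r<1/C$.

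**Theorem 4.2 (Whole-Run Guarantee).** Consider any network with fresh noise, and let $\mathcal F=\mathbb E[(R+\lambda)K]-\lambda$.

1. With either discount, every training curve satisfies
$$\mathcal J(\theta_\tau)-\lambda\mathcal V(\theta_\tau)\ \ge\ \mathcal J(\theta_0)-(1+\lambda)\mathcal V(\theta_0)+\int_0^\tau\|g(\theta_u)\|^2du.\tag{7}$$
2. Use the capped discount. Suppose all token log-probabilities have gradient norm at most $L$ and Hessian norm at most $L^2$, and put $B=(1+\lambda)CTL$. With probability at least $1-\alpha$, simultaneously for all $n$,
$$\mathcal J(\theta_n)-\lambda\mathcal V(\theta_n)\ \ge\ \mathcal J(\theta_0)-(1+\lambda)\mathcal V(\theta_0)+\frac\eta4\sum_{k<n}\|\nabla\mathcal F(\theta_k)\|^2-\eta B^2\log\frac1\alpha-10n\eta^2B^4.\tag{8}$$
3. Suppose the updates are computed from engines with additional, arbitrary errors of at most $\xi$ in each log-probability and $\xi L$ in each score, with scores still bounded by $L$. Then (8) holds for the unperturbed $\mathcal J,\mathcal V,\mathcal F$ after subtracting $25n\eta B^2T^2\xi^2$ from the right side.

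Inequality (7) has no factor depending on the horizon, the vocabulary or the network. Suppose the engines start within $\delta$ on every token, so that $\mathcal V(\theta_0)=0$ for the binary discount. Then the reward never falls below its initial value, and $\mathcal V\le1/\lambda$ for all time. This holds even if the two sequence distributions are nearly disjoint. While every token remains inside the trust region, $g$ is exactly $\nabla\mathcal J$.

Inequality (8) rules out collapse for $o(\eta^{-2})$ steps, compared with the collapse time $O(\eta^{-1})$ in Theorem 4.1. For fixed $\lambda$ and $\alpha$, the choice $\eta=1/(B^2\sqrt n)$ gives a mean squared gradient of $O(B^2/\sqrt n)$, with no error floor from fresh noise. Proofs are in Appendix B.

## 5 Analysis on Training Stability

The experiments of Qi et al. suggest three questions.

1. Can a small learning rate replace a trust region?
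2. What does anchoring a mask to the rollout probabilities accomplish?
3. Why can truncating importance weights do harm?

### 5.1 Small Learning Rates

Under fresh noise, PG-IS has the correct mean update. That mean may depend on samples too rare to appear during a run.

**Theorem 5.1.** For every $\varepsilon\in(0,1)$ there is a horizon $T$ such that, for every sufficiently small $\eta$, PG-IS collapses as in Theorem 4.1(2) on some network of horizon $T$. The network depends on $\eta$, but its logit slopes lie in $[-1,1]$ and the implied constants do not depend on $\eta$.

On the same networks, (8) with $\lambda=0$ and $L=2$ keeps capped SwapPO above $1-2\varepsilon-o(1)$ for $o(\eta^{-2})$ steps, with probability tending to one.

**Takeaway 1:** A small learning rate, chosen from the horizon and smoothness of the network, does not protect unmasked training.

### 5.2 The Role of the Anchor

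With one gradient step per batch and a reproducible trainer pass, a recomputed anchor equals $\pi$. Its mask never fires, so Theorems 4.1(3) and 5.1 apply.

To isolate the effect of the rollout anchor, consider *neutral tasks*. Their first token is noisy and irrelevant to the reward. Their second token is a fixed, noise-free fair bit, which is the reward. A *threshold mask* modifies PG-IS by dropping positive samples with $q>u(p)$ and negative samples with $q<l(p)$. We assume that $l(p)\le p\le u(p)$ and that $u$ is nondecreasing.

**Proposition 5.2.** On neutral tasks with exchangeable noise, the mean update of DPPO-Binary-TV is, in the sense of work along paths,
$$-\tfrac18\,\nabla\,\mathbb E\sum_a\big(|\mu(a)-\pi(a)|-\delta\big)_+.\tag{9}$$
Conversely, if a threshold mask does zero work on all closed paths of all neutral tasks, then it is the Binary-TV mask for some $\delta\in[0,1]$.

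**Takeaway 2:** On neutral tasks, the rollout anchor makes DPPO descend on the mismatch itself. The absolute probability difference is the only threshold criterion whose effect there is a gradient.

### 5.3 Truncation on Negative Samples

**Proposition 5.3.** Suppose a safe sampled-token rule uses a baseline $b>0$, in the sense that $w(0,p,p)=-b$ at horizon one. Then, whenever $p<q$ and $p+q<1$,
$$\int_p^q-w(0,p,v)\,\frac pv\,dv\ \ge\ b\,(q-p).$$
In particular, its weights are unbounded.

Top-K logging removes this obstruction. Let $H_t$ be the set of the rollout engine's Top-K tokens whose ratio is at most $C$. The vector
$$\mathbf 1\{y_t\in H_t\}\,r_t\nabla\log q_t-\sum_{a\in H_t}\nabla\pi(a|s_t)$$
has bounded coefficients and conditional mean zero. Multiplying it by a baseline from other rollouts and subtracting it from (4) leaves the mean update, and hence (7), unchanged. This control variate is in the spirit of Wang et al. (2017) and score centering.

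**Takeaway 3:** With only sampled-token probabilities, negative samples must keep their full importance weight on average. Truncating it credits the model for making the engines disagree on its failures.

## 6 Analysis on Training Efficiency

### 6.1 The Price of Bounded Weights

**Theorem 6.1.** Suppose a sampled-token rule is safe under fresh noise and has weights $R\,\tilde w_t(p,q)$ with $\tilde w_t\le C$, where $C\ge1$. Then its discount from Theorem 3.2 satisfies
$$K(p,q)\ \le\ \min_t\kappa_C(p_t,q_t).$$

Capped SwapPO with $\lambda=0$ attains this bound on every response with at most one ratio outside $[1/C,C]$. Also, $\kappa_C<1/2$ when $\bar r\ge9C$. Every such rule therefore forfeits half the reward of a response containing a token with $\bar r\ge9C$, while SwapPO forfeits nothing until some token has $\bar r>C$. Bounded weights force a trust region around the rollout probabilities, and (6) is the widest one possible.

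### 6.2 The Price of Persistent Errors

Under exchangeable noise, (7) still holds if the whole response is treated as one token. However, $\mathcal V(\theta_0)$ can then be close to one even when the engines are close on every token. The next theorem shows that no rule with moderate weights avoids this problem.

**Theorem 6.2.** Let $\Delta,\varepsilon\in(0,1)$. Consider any rule (1) with $\sum_{i,t,a}|c_{i,t,a}|\le C$ at horizon $T$, where $C\ge1$ and
$$T\ \ge\ 1+\frac2{\Delta^2}\log\frac{32\,CG}{\varepsilon^2}.$$
There is a one-parameter linear softmax network with exchangeable noise whose engines start within TV distance $\Delta$ at every state, and on which training takes the reward from at least $1-\varepsilon$ to at most $\varepsilon$.

Sequence-level importance sampling has potential $J$ under exchangeable noise, but its weights are products of $T$ ratios. Theorem 6.2 shows that an exponential cost is unavoidable. Under fresh noise it disappears. For example, if $\Pr(|\log r_t|>u)\le2e^{-u^2/2\sigma^2}$ initially, a union bound gives $\mathcal V(\theta_0)\le\varepsilon$ once $\log C=\sigma\sqrt{2\log(2T/\varepsilon)}$.

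The results of Sections 5 and 6 are proved in Appendices C and D.

## 7 Related Work

### 7.1 Corrections for Mismatch

The closest work is Qi et al. (2026), whose findings motivate our questions, and Marek & Ryabinin (2026), who isolate the drift. Li, Zhou & Lan (2026) separate numerical error from staleness and analyze a linearized feedback loop. They observe little residual bias under quantization despite a large sequence-level discrepancy, which is consistent with Theorem 4.1(3) for fresh noise. Wang & Wang (2026) note that clipping pulls the trainer toward the sampler's rounding draw. Proposition 5.2 determines when such a pull is a gradient.

Li et al. (2025) discard responses that violate a trust region. Our factor $K$ is a soft version of that idea, and (3) supplies its derivative. Hausknecht & Wagener (2022) remove mismatch from dropout by replaying the noise, whereas we need only a symmetry of its law. To our knowledge, earlier work gives neither a characterization of safe rules nor a whole-run bound on reward and mismatch for arbitrary networks.

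### 7.2 Sources of the Techniques

Nota & Thomas (2020) show that a common discounted policy gradient is not the gradient of any function. Tsitsiklis & Van Roy (1997) use a one-parameter spiral to make temporal-difference learning diverge. Theorem 3.1 builds on these ideas, and its potential plays the role of a storage function in dissipativity theory (Willems, 1972).

Parametrizing balanced updates by a symmetric function goes back to Hastings (1970), and coordinatewise swap invariance is familiar from knockoffs (Candès et al., 2018). The logarithmic branch of (6) symmetrizes the taper function of Le Roux et al. (2025). Penalizing disagreement between two noisy passes is the idea of R-Drop (Liang et al., 2021).

## 8 Conclusion

For exchangeable engines, safety on every network is equivalent to having a potential below the reward. The usual token-level corrections have no potential. Under fresh noise, SwapPO has one, needs only sampled-token probabilities, and controls reward and mismatch together.

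These results have limits. Freshness fails under one-sided quantization and under private errors that propagate through a cache. Theorem 4.2(3) covers only small departures from it. Our networks are differentiable for each noise value, which idealizes hard routing. The collapse theorems are worst-case statements and do not identify the cause of any particular failed run. We have not tested SwapPO experimentally.

## Appendix A. Safe Rules

### A.1 Proof of Theorem 3.1

Any path can be reparametrized, without changing its work, to be $C^1$ with zero velocity at its ends. Matched configurations form a linear subspace, and by calibration the work within it is the increment of $J$.

If all closed paths do zero work, fix a matched $z_0$ and let $F(z)$ be $J(z_0)$ plus the work from $z_0$ to $z$. This is the unique potential. It is locally Lipschitz because $f$ is locally bounded. Conversely, a potential forces zero work on closed paths.

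**Sufficiency.** The identity $(F\circ\gamma)'=\langle f(\gamma),\dot\gamma\rangle$ holds almost everywhere on $C^1$ paths. A Lipschitz path coincides with some $C^1$ path outside a set of arbitrarily small measure (Evans & Gariepy, 1992, §6.6). Two Lipschitz functions have equal derivatives almost everywhere on the set where they coincide. Hence the identity also holds on Lipschitz paths.

Apply it to $u\mapsto z_x(\theta_u)$ and average over $x$. Fubini's theorem gives
$$\mathcal F(\theta_\tau)-\mathcal F(\theta_0)=\int_0^\tau\langle g(\theta_u),\dot\theta_u\rangle\,du.$$
With $F\le J$, this is (2). At a matched start, $\mathcal F(\theta_0)=\mathcal J(\theta_0)$, so the rule is safe.

**A construction.** Let $\gamma:\mathbb R\to\{\text{configurations}\}$ be $C^1$, equal to a matched $z_0$ on $(-\infty,0]$ and to $z_1$ on $[k,\infty)$. Define
$$\psi=\langle f(\gamma),\dot\gamma\rangle,\qquad\Psi(u)=\int_{-\infty}^u\psi,\qquad\Gamma(\theta)=\int_0^1\Psi(\theta-x)\,dx.$$
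Then $\Gamma'(\theta)=\Psi(\theta)-\Psi(\theta-1)$ is continuous, $\Gamma(0)=0$, and $\Gamma(k+1)=W(\gamma)$.

With probability $\rho$, draw $x$ uniformly from $[0,1]$ and use the configuration $\gamma(\theta-x)$. Otherwise use a matched one-token task with a binary reward and success probability
$$v(\theta)=v_0+\frac{\nu\theta-\rho\,\Gamma(\theta)}{1-\rho},\qquad\nu>0.$$
We will choose the constants so that $0<v<1$ on $[0,k+1]$, and extend $v$ to a $C^1$ map from $\mathbb R$ to $(0,1)$. By calibration,
$$g=\rho\,\Gamma'+(1-\rho)v'=\nu\quad\text{on }[0,k+1].$$
Training therefore moves from the matched point $\theta=0$ to $\theta=k+1$.

**Part 2.** Take a closed path with nonzero work. Reverse it if necessary, and join it to a matched configuration by a segment traversed in both directions. This gives a loop with work $W_1>0$. Let $M$ be the integral of $|\psi|$ over this loop, and let $\gamma$ traverse it $k$ times. Then $-M\le\Gamma\le kW_1+M$.

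Set $v_0=1-\varepsilon/2$, and choose $\rho$ so that $\rho kW_1/(1-\rho)=1-\varepsilon$. Taking $k$ large and then $\nu$ small makes each of
$$\rho,\qquad\frac{\rho M}{1-\rho},\qquad\frac{\nu(k+1)}{1-\rho}$$
at most $\varepsilon/8$. Then $0<v<1$ on $[0,k+1]$, and
$$\mathcal J(0)\ge(1-\rho)v_0\ge1-\varepsilon,\qquad\mathcal J(k+1)\le\rho+v(k+1)\le\varepsilon.$$

**Necessity.** By Part 2, a safe rule has a potential on every task. Suppose $F(z_1)>J(z_1)$. Use the construction with a path from a matched $z_0$ to $z_1$, taking $k=1$, $v_0=1/2$ and $\rho$ small. Then
$$\mathcal J(2)-\mathcal J(0)=\rho\big(J(z_1)-F(z_1)\big)+2\nu,$$
which is negative for small $\nu$. This contradicts safety. ∎

### A.2 Proof of Theorem 3.2

**Part 1.** For a fixed response $y$, the numbers $p_t,q_t$ depend on the noise only through $\omega_t,\omega'_t$. Put $m_t=(p_t+q_t)/2$ and $\Phi=U\prod_tm_t$. Averaging over swaps, one position at a time, gives
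$$\mathbb E[U]=\sum_y\mathbb E_{\omega,\omega'}\Big[U\prod_tp_t\Big]=\sum_y\mathbb E_{\omega,\omega'}[\Phi].$$
The swap at $t$ exchanges the terms $\partial_{p_t}\Phi\,\nabla p_t$ and $\partial_{q_t}\Phi\,\nabla q_t$ of $\nabla\Phi$, so they have the same mean. Thus
$$\nabla\mathbb E[U]=\sum_{y,t}\mathbb E_{\omega,\omega'}\Big[\big(U+(p_t+q_t)\partial_{q_t}U\big)\,\nabla q_t\prod_{s\ne t}m_s\Big].$$
The factors before the product are invariant under swaps at $s\ne t$, so each $m_s$ can be replaced by $p_s$. Substituting $\nabla q_t=p_tr_t\nabla\log q_t$ restores the sampling probability $\prod_sp_s$ and leaves the weight (3).

**Part 2.** In a *coin task*, the $\omega_t$ are independent fair bits and $\omega'_t=1-\omega_t$. A configuration is then a pair of policies.

Given $(p,q)$, let $p(u)=m+u(p-m)$ and $q(u)=m+u(q-m)$. Let $\sigma$ range over the $2^T$ patterns of swaps, and define
$$\Phi(R,p,q)=R\prod_tm_t+2^{-T}\sum_\sigma\int_0^1\prod_sp^\sigma_s(u)\sum_tw_t\big(R,p^\sigma(u),q^\sigma(u)\big)\frac{d}{du}\log q^\sigma_t(u)\,du.$$
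The function $U=\Phi/\prod_tm_t$ is symmetric and equals $R$ when $p=q$.

In a coin task, start both policies at their statewise midpoint and move them linearly, in probability, to their given values. The first term of $\sum_y\Phi$ is the reward at the matched starting point. The second is the work along this path. Hence $F=\sum_y\Phi=\mathbb E[U]$.

For a general fresh task, condition on all the unordered pairs $\{\omega_t,\omega'_t\}$. Their orientations are uniform, so the conditional task is a coin task whose configuration is a linear function of $z$. Both the work and $\mathbb E[U]$ are averages of their conditional versions. Therefore $F=\mathbb E[U]$ here too.

If the weights are proportional to $R$, so is $U$. Take a binary coin task that rewards a single response, with token probabilities $(p,q)$. The inequality $F\le J$ reads $K\prod_tm_t\le\prod_tm_t$. ∎

## Appendix B. Token-Level Rules and SwapPO

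### B.1 Proof of Theorem 4.1

All counterexamples have binary rewards. Given rollout $i$, the advantage has mean $R_i-J$, and its sign, when nonzero, is determined by $R_i$.

For PG-IS the baseline contributes nothing, because $\sum_a\nabla\pi(a|s)=0$. Theorem 3.2 with $U=R$ then shows that PG-IS has potential $J$ under fresh noise.

In Parts 1 and 2, all $\omega_t,\omega'_t$ are independent fair bits.

**Part 1.** Suppose the rule does not circulate. Then its difference from PG-IS does zero work on closed paths.

Take $T=2$. The first token is noise-free and equals *win*, *play* or *lose*, with probabilities $x_1$, $x_2$ and $1-x_1-x_2$. The reward is one after *win*, and after *play* if $y_2$ lies in a chosen set $H$. Otherwise it is zero. After *play*, noise value $0$ gives the distribution $\mu$ and noise value $1$ gives $\pi$. The other second-token distributions are fixed and matched.

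Moving $x$ does no work for the difference of the two rules. Moving the logits of $\pi$ in a direction $v$ contributes only when $(\omega_2,\omega'_2)=(0,1)$. The rate of work is
$$\frac{x_2}4\Big[(1-J)\sum_{a\in H}e^+_a-J\sum_{a\notin H}e^-_a\Big],\qquad e^\pm_a=\big\langle\mu(a)S^\pm(a)-\nabla\pi(a),\,v\big\rangle.$$
Rectangular loops show that the integral of this rate along any segment of logits is independent of $x$. At a regular pair, the rate itself is therefore independent of $x$. Letting $x_2\to0$ shows that it is zero, so the bracket vanishes for every $x$.

Taking $H=\{a\}$ and $J\to0$ gives $e_a^+=0$. Taking $H$ to be the complement of $\{a\}$ and $J\to1$ gives $e_a^-=0$. Since $v$ is arbitrary, the rule equals PG-IS at every regular pair.

**Part 2.** Choose a sign and a direction $v$, with $\|v\|_\infty\le1$, such that $\pm\langle d^\pm(\mu,\pi),v\rangle>0$ at a regular pair.

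The first token is noise-free and equals *good*, *rare* or *bad*, with probabilities proportional to $(1,\varepsilon e^\theta,e^\theta)$. The reward is zero after *bad* and one otherwise, so
$$\mathcal J(\theta)=\frac{1+\varepsilon e^\theta}{1+(1+\varepsilon)e^\theta}.$$
At $\theta_0=\log(\varepsilon/2)$, the token *good* has probability at least $1-\varepsilon$. Since $\mathcal J$ decreases to $\varepsilon/(1+\varepsilon)$, there is a $\theta_1>\theta_0$ beyond which $\mathcal J\le\varepsilon$.

The *trigger* is *rare* for the sign $+$ and *bad* for the sign $-$. Let $R_*$ be its reward. Append $n$ tokens that do not affect the reward. After the trigger, each has distribution $\mu$ under noise value $0$, and $\pi_\theta=\operatorname{softmax}(\log\pi+\theta v/\sqrt n)$ under noise value $1$. After other first tokens, they are fixed and matched.

The trainer's gradient at an appended position vanishes when its bit is $0$. The update there has mean zero when both bits are $1$. Therefore
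$$g(\theta)=\mathcal J'(\theta)+\frac{\sqrt n}4\Pr\nolimits_\theta(\text{trigger})\,\big(R_*-\mathcal J(\theta)\big)\,\big\langle d^\pm(\mu,\pi_\theta),v\big\rangle.\tag{10}$$
On $I=[\theta_0-1,\theta_1]$, we have $\pi_\theta\to\pi$ uniformly as $n\to\infty$. By regularity, we can fix $n$ so that $g\ge1$ on $I$. The random updates are bounded on $I$ by some constant $M$.

Run $N=\lceil(\theta_1-\theta_0+1)/\eta\rceil$ steps, stopping on exit from $I$. The martingale part of the iterate has variance at most $N\eta^2M^2=O(\eta)$. By the maximal inequality, it stays in $(-1,1)$ with probability $1-O(\eta)$. On that event the iterate cannot exit to the left, and it must exit to the right by step $N$.

**Part 3.** Let each engine draw one independent fair bit and keep it at all positions. Take $T=3$ with binary tokens, and reward only the response $111$. Let the probability of token $1$ at position $t$ be $a_t$ under bit $0$ and $b_t$ under bit $1$. The work is the integral of
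$$\frac14\Big[d(a_1a_2a_3)+d(b_1b_2b_3)+\sum_t\Big(\prod_{s\ne t}a_s\,db_t+\prod_{s\ne t}b_s\,da_t\Big)\Big].$$
By Green's theorem, a rectangle in the $(a_1,b_2)$ plane does work equal to $(a_3-b_3)/4$ times its area. Such rectangles with $a_3\ne b_3$ exist arbitrarily close to $a=b$. ∎

### B.2 Proof of Theorem 4.2

**Part 1.** Since $\mathcal F=\mathcal J-\mathbb E[(R+\lambda)(1-K)]$,
$$\mathcal J-(1+\lambda)\mathcal V\ \le\ \mathcal F\ \le\ \mathcal J-\lambda\mathcal V.\tag{11}$$
By (2), it suffices to show that $\mathbb E[(R+\lambda)K]-\lambda$ is the potential of each task. For the capped discount, which is $C^1$, this follows from Theorem 3.2(1).

For the binary discount, consider a $C^1$ path of configurations. At almost every time with $|p_t-q_t|=\delta$, the derivative of $p_t-q_t$ vanishes, and so does that of $(|p_t-q_t|-\delta)_+$. The chain rule for $(p_t+q_t)\kappa_t$ therefore holds almost everywhere if both partial derivatives are set to $1$ on this boundary, as in (5). The calculation in Appendix A.2 applies at almost every time, and we integrate it along the path.

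**Parts 2 and 3.** *Bounds on the weights.* Regard $\kappa_C$ as an even function of $\log r$. For $r>C$ and $s=r/(1+r)$,
$$\kappa_C'=\frac C{1+r}-s\kappa_C,\qquad\kappa_C''=-\frac{Cs}{1+r}-s\kappa_C'-s(1-s)\kappa_C.$$
Thus $\kappa_C'$ vanishes at $r=C$, and $|\kappa_C'|\le1$ and $|\kappa_C''|\le3$.

For $r<1/C$, put $u=Cr$. Then $h=u/C+u\log(1/u)\in[0,1]$, and its derivative in $\log r$ is $h-u\in[-1,1]$. Hence $h$ is everywhere bounded by $C$ and is $C$-Lipschitz in $\log r$. In particular, $\|\hat g\|\le B$.

*Smoothness.* Along a unit-speed line in parameter space, the first two derivatives of $\log r_t$ are bounded by $2L$ and $2L^2$. Those of $\kappa_t$ are then bounded by $2L$ and $14L^2$, and those of $K$ by $2TL$ and $14T^2L^2$, almost everywhere. Those of $\mu(y)=\prod_tp_t$ are bounded by $TL\mu(y)$ and $2T^2L^2\mu(y)$. By the product rule, the second derivative of $\mathcal F$ is at most $20(1+\lambda)T^2L^2\le20B^2$ in absolute value. Therefore
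$$\mathcal F(\theta_{k+1})\ge\mathcal F(\theta_k)+X_k-10\eta^2B^4,\qquad X_k=\eta\langle\nabla\mathcal F(\theta_k),\hat g_k\rangle.\tag{12}$$

*Additional errors.* Given the noise, these change the response law by at most $T\xi$ in TV, which changes the mean update by at most $2BT\xi$. Each $\log r_t$ changes by at most $2\xi$. Each weight therefore changes by at most $2(1+\lambda)CT\xi$, which contributes another $2BT\xi$. The scores contribute at most $B\xi$. The total bias is at most $\chi=5BT\xi$, and $\chi=0$ in Part 2.

*Concentration.* Write $a_k=\|\nabla\mathcal F(\theta_k)\|$, and let $\mathbb E_k$ denote expectation given the past. Then
$$\mathbb E_kX_k\ge\eta(a_k^2-\chi a_k)\ge\eta\big(\tfrac34a_k^2-\chi^2\big),\qquad|X_k|\le\eta Ba_k.$$
By Hoeffding's lemma,
$$\exp\Big(\frac1{\eta B^2}\sum_{k<n}\big(\mathbb E_kX_k-X_k-\tfrac\eta2a_k^2\big)\Big)$$
is a supermartingale starting at one. By Ville's inequality, it never exceeds $1/\alpha$ with probability at least $1-\alpha$. On that event, for all $n$,
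$$\sum_{k<n}X_k\ge\frac\eta4\sum_{k<n}a_k^2-n\eta\chi^2-\eta B^2\log\frac1\alpha.$$
Summing (12) and applying (11) proves both parts. ∎

## Appendix C. Proofs for the Stability Analysis

### C.1 Proof of Theorem 5.1

Use the network of Appendix B.1, Part 2, with trigger *bad*, $\mu=(1-\eta^2,\eta^2)$, $\pi=(\frac12,\frac12)$ and $v=(0,1)$. Assume $\eta^2\le1/2$.

Consider a modified update that omits the term of any appended position where the inference engine has bit $0$ and emits the second token. Its mean is (10), with the inner product replaced by $-\pi_\theta(1)\pi_\theta(2)$. This does not depend on $\eta$, and $R_*-\mathcal J=-\mathcal J<0$. Hence one choice of $n$ makes the mean at least $1$ on $I$ for all $\eta$.

Every retained term with a nonzero score has ratio at most $2$, so the bound $M$ is also independent of $\eta$. The modified update thus collapses within $N=O(1/\eta)$ steps with probability $1-O(\eta)$. It coincides with PG-IS during those steps except with probability at most $NGT\eta^2=O(\eta)$. ∎

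### C.2 Proof of Proposition 5.2

Put $k(p,q)=\mathbf 1\{q>u(p)\}-\mathbf 1\{q<l(p)\}$. Given the first token and the noise, the positive and negative parts of the advantage each have mean $1/4$. Since $\sum_a\nabla\pi(a)=0$, the mean update is
$$-\tfrac14\,\mathbb E\sum_ak\big(\mu(a),\pi(a)\big)\nabla\pi(a).$$
For Binary-TV, $k$ is antisymmetric, and the derivative of $(|p-q|-\delta)_+$ along a path is $k(p,q)(\dot q-\dot p)$ almost everywhere. By exchangeability, the two terms have equal means. This proves (9).

For the converse, use coin tasks. Their work is $-\frac18$ times the sum over tokens of the integral of
$$\beta=k(p,q)\,dq+k(q,p)\,dp,$$
which vanishes on the diagonal. Three tokens with probability pairs $(p,q)$, $(q,p)$ and $(1-p-q,1-p-q)$ show that $\beta$ integrates to zero on loops in $\{p+q<1\}$. Next, one token with pair $(p,q)$ and three with pair $(\frac{1-p}3,\frac{1-q}3)$ extend this to all loops in $(0,1)^2$.

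Integrating around the triangle with vertices $(p,p)$, $(p,q)$ and $(q,q)$ gives
$$(q-u(p))_+=(l(q)-p)_+\qquad\text{for }0<p<q<1.\tag{13}$$
If both sides always vanish, the mask never fires, and $\delta=1$ works.

Otherwise both sides are positive at some $(p_0,q_0)$. Put $\delta=q_0-l(q_0)$. For $p\le p_0$, monotonicity gives $u(p)<q_0$, so (13) yields $u(p)=p+\delta$. Letting $p\to0$ in (13) gives $l(q)_+=(q-\delta)_+$ for every $q$. Both sides of (13) therefore equal $(q-p-\delta)_+$, which identifies both halves of the mask. ∎

### C.3 Proof of Proposition 5.3

Take the one-token coin task with $R\equiv0$ and the two distributions $(p,v,1-p-v)$ and $(v,p,1-p-v)$. Move $v$ from $p$ to $q$. In either orientation, the work is
$$\int_p^q\Big(\frac pv\,w(0,p,v)+b\Big)dv,$$
where the term $b$ comes from the third token. The path starts matched, so Theorem 3.1 bounds its work by the increment of $J$, which is zero. This is the stated inequality.

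If $|w|\le C$, it would follow that $Cp\log(q/p)\ge b(q-p)$. This fails as $p\to0$. ∎

## Appendix D. Proofs for the Efficiency Analysis

### D.1 Proof of Theorem 6.1

Since $K\le1$ and $K$ is symmetric, it suffices to treat a position $t$ with $q_t>Cp_t$. Take a binary coin task that rewards a single response $y$, with token probabilities $(p,q)$. Its potential is $K\,m_tP$, where $P=\prod_{s\ne t}m_s$.

Raise the second policy's probability of $y_t$ from $Cp_t$ to $q_t$, keeping everything else fixed. At the start, $F\le J=\frac12(1+C)p_tP$. Work is done only when $y$ is sampled and the trainer uses the second policy at position $t$, an event of probability $\frac12p_tP$. The total work is therefore at most $\frac12p_tP\,C\log\frac{q_t}{Cp_t}$. Hence
$$K\,(p_t+q_t)\le p_t\Big(1+C+C\log\frac{q_t}{Cp_t}\Big),$$
which is $K\le\kappa_C(p_t,q_t)$. ∎

### D.2 Proof of Theorem 6.2

Put $\theta_*=\log(2/\varepsilon)$ and $\zeta=e^{-(T-1)\Delta^2/2}$. The hypothesis says that $CG\zeta\le\varepsilon^2/32$. We use two prompts.

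The first has probability $1-\varepsilon/2$. The inference engine draws a fair bit, the trainer gets the opposite bit, and both keep their bits throughout the response. At each of the first $T-1$ positions, an engine assigns probability $(1+\Delta)/2$ to the token equal to its bit. The last token determines success. An engine's log-odds of success are $\theta_*-\theta$ if a strict majority of the prefix equals its bit, and $\theta_*$ otherwise. At $\theta=0$, the engines are within TV distance $\Delta$ at every state.

By Hoeffding's inequality, a strict majority equals the inference engine's bit with probability at least $1-\zeta$. In that case all the trainer's scores vanish. In every case they are at most one in absolute value. This prompt therefore contributes at most $CG\zeta\le\varepsilon^2/32$ to $|g|$.

The second prompt has probability $\varepsilon/2$ and is matched, with log-odds of success $\theta-\theta_*$. By calibration, it contributes at least $\frac\varepsilon2\cdot\frac14e^{-\theta_*}=\varepsilon^2/16$ to $g$ on $[0,2\theta_*]$.

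Thus $g$ is bounded and at least $\varepsilon^2/32$ on that interval. Inverting $\theta\mapsto\int_0^\theta du/g(u)$ gives a training curve from $0$ to $2\theta_*$. Finally,
$$\mathcal J(0)\ge\Big(1-\frac\varepsilon2\Big)^2\ge1-\varepsilon,\qquad\mathcal J(2\theta_*)\le\frac\varepsilon2+\Big(1-\frac\varepsilon2\Big)\Big(\frac\varepsilon2+\zeta\Big)\le\varepsilon.\qquad∎$$
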